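# The Exact Threshold for Recovering Weak Factors from Low Rank and Sparse Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of factors in a low rank plus sparse covariance matrix is known to be recoverable when a certain product of sparsity and coherence is small. This paper determines what happens when that product is an arbitrary constant. Let the sparse component have about $c\sqrt p$ nonzero entries per row, of unknown positions and sizes, and let $p/n\to0$. We show that the number of weak factors can be recovered above the signal level $\Lambda(c)\sqrt{p/n}$, and cannot be recovered below it. The function $\Lambda$ is the value of an extremal problem for entire functions. It starts from the classical spiked covariance threshold $\Lambda(0)=1$, and $\Lambda(c)\sim c\sqrt{\pi/(8\log c)}$ for large $c$. The same threshold governs estimation of the loadings. For each fixed error probability, it is attained in polynomial time.

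## 1 Introduction

Let $X_1,\dots,X_n\in\mathbb R^p$ be iid $N(0,\Sigma^*)$, where
$$\Sigma^*=L^*+S^*,\tag{1}$$
$L^*$ has low rank, and each row of $S^*$ has at most $s$ nonzero entries. Approximate factor models, compound symmetry and spiked models with correlated noise all have this form.

Luo (2011) proposed the LOREC estimator for (1) and proved that it recovers the rank of $L^*$. His theorem follows Chandrasekaran et al. (2012) in assuming $\mu(\Omega)\xi(T)\le1/54$, where $\mu(\Omega)$ measures the density of $S^*$ and $\xi(T)$ the coherence of $L^*$. Take one factor with loadings of equal size, and $s$ nonzero entries in every row of $S^*$. The product then lies between $s/\sqrt p$ and $2s/\sqrt p$.

This condition is not needed for identifiability, since without noise the components can be separated for $s$ up to a constant multiple of $p$ (Hsu et al., 2011). We ask whether the product has a statistical meaning instead. If $s/\sqrt p\to c$, exactly how strong must a factor be before it can be counted?

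The answer is $\Lambda(c)\sqrt{p/n}$, with $\Lambda$ defined in (2) below. For example, $1.92<\Lambda(1)<2.01$. Thus $\sqrt p$ unknown correlations per variable roughly double the required signal, even though they occupy a vanishing fraction of the matrix.

Three lines of earlier work are closely related.

1. *Low rank and sparse decomposition.* For equal loadings, Theorem 1 of Luo (2011) requires eigenvalues of order $p^{3/2}\sqrt{(\log p)/n}$ and a lower bound on the nonzero entries of $S^*$. Farnè and Montanari (2020) extend rank recovery to growing eigenvalues. Agarwal et al. (2012) and Chai and Fan (2024) bound the joint Frobenius loss. Farnè (2026) studies detection of a factor against residuals of bounded degree, proving a detection floor and conjecturing rates. None of these gives an exact threshold.
2. *Spiked models.* With white noise the threshold is $\sqrt{p/n}$ (Baik et al., 2005; Onatski et al., 2013). For independent noise entries of known law, an entrywise transformation followed by PCA is optimal (Lesieur et al., 2015; Perry et al., 2018). Adomaityte et al. (2025) and Dumitriu et al. (2026) study PCA under sparse noise drawn from a specified ensemble. Here $S^*$ is an arbitrary nuisance parameter, and it enters in addition to the sampling noise.
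3. *Estimation of a null distribution.* Jin and Cai (2007), Cai and Jin (2010) and Kotekal and Gao (2024) use high Fourier frequencies to estimate a location under sparse mean shifts. The last paper obtains the minimax order for that scalar problem. Our second step uses their idea.

We also borrow self-avoiding paths from Massoulié (2014), Hopkins and Steurer (2017) and Ding et al. (2020). The pairing of unbiased polynomial estimators with least favorable priors is familiar from Wu and Yang (2016). Our extremal problem is an analogue of the bias and variance problem of Hampel (1974).

The main difficulty is that sample covariances are dependent, while the least favorable null is a mixture far from every single Gaussian law. We use two comparisons with a model of independent entries, one for variances and one for likelihood ratios. Neither loses a constant.

Section 2 describes the method, Section 3 states the results, and Section 4 treats computation. Section 5 discusses limitations. All proofs are in the supplementary materials that follow.

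**Notations.** For a matrix, $\|\cdot\|$, $|\cdot|_F$ and $|\cdot|_\infty$ are the spectral, Frobenius and max norms. For a vector, $\|\cdot\|$ is the Euclidean norm. An edge $e=\{i,j\}$ is a pair of distinct indices, and there are $N=\binom p2$ edges. A path has no repeated vertex. For a function, $\|f\|_\infty$ is the supremum of $|f|$ on the real line. Constants $C$ do not depend on $n$ or $p$, and all $o(1)$ terms are uniform over the parameter class.

## 2 Method

Let $\mathcal F$ be the Fock space (Bargmann, 1961) of entire functions with
$$\|f\|_{\mathcal F}^2=\sum_{k\ge0}\frac{|f^{(k)}(0)|^2}{k!}<\infty .$$
Let $\mathcal F_o$ consist of its odd members with real coefficients. Define
$$\Lambda(c)=\inf\big\{\|f\|_{\mathcal F}+c\|f\|_\infty:\ f\in\mathcal F_o,\ \|f\|_\infty<\infty,\ f'(0)=1\big\}.\tag{2}$$

To see where (2) comes from, put $x_e=\sqrt n\,\Sigma^*_e$ and
$$\Theta=\sqrt{n/p}\,L^*.$$
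The matrix with entries $f(x_e)/\sqrt p$ is approximately $\Theta$ plus a sparse matrix of norm at most $c\|f\|_\infty$. Estimating $f(x_e)$ without bias at $x_e=0$ costs a standard deviation of about $\|f\|_{\mathcal F}$. A factor should be visible once it exceeds the sum of these two terms.

A large eigenvalue does not suffice to declare a factor, because $S^*$ can produce about $\sqrt p$ large eigenvalues of its own. We therefore first find a subspace that overlaps all the factors, and then count the factors inside it. Split the data into the first $n_1=\lfloor(1-\eta)n\rfloor$ observations and the remaining $m=n-n_1$, written $Y_1,\dots,Y_m$.

**Step 1.** Take a *sine polynomial* $f(z)=\sum_j a_j\sin(\omega_jz)$ with $f'(0)=1$ and frequencies at most $\bar\omega$, where $\bar\omega\ge1$. Let $f_n$ be its Taylor polynomial of degree $D_n=\lceil12\bar\omega\sqrt n\rceil$. Let $F$ be the symmetric matrix with zero diagonal and $F_e=f_n(x_e)/\sqrt p$. For a polynomial $q(z)=\sum_{\ell\ge1}q_\ell z^\ell$, define
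$$q^\circ(F)_{ij}=\sum_\ell q_\ell\sum_{\substack{\gamma:\ \text{path from }i\text{ to }j\\ \text{with }\ell\text{ edges}}}\ \prod_{e\in\gamma}F_e .$$

Each entry is a polynomial in $x$, and $x$ is the mean of the vectors $\xi_l=(\sqrt nX_{li}X_{lj})_{\{i,j\}}$. Estimate each monomial $x_{e_1}\cdots x_{e_k}$ by the average of $\xi_{l_1,e_1}\cdots\xi_{l_k,e_k}$ over distinct $l_1,\dots,l_k\le n_1$. This gives a symmetric matrix $P$ of U-statistics with $\mathbb EP=q^\circ(F)$. Let $\Pi$ project onto the eigenvectors of $P$ whose eigenvalues exceed $a$ in modulus.

**Step 2.** For a large frequency $\omega$, form
$$Z_{ij}=\frac1{\omega\sqrt p}\operatorname{Im}\prod_{l=1}^m\Big(1+\mathrm i\,\frac{\omega\sqrt n}{m}Y_{li}Y_{lj}\Big).\tag{3}$$
The estimator $\hat r$ is the number of singular values of $\Pi Z\Pi$ that exceed $\tau$.

The choices of $f,q,\eta,a,\omega,\tau$ are given in Supplement B. They do not depend on $n$ or $p$.

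## 3 Theoretical Guarantees

### 3.1 Results for Recovering the Rank

Throughout, $s\ge1$ and
$$p\to\infty,\qquad p/n\to0,\qquad s/\sqrt p\to c\in[0,\infty).$$
Fix $0<\theta<K$. Let $\mathcal C(\theta,K)$ be the class of symmetric pairs $(L^*,S^*)$ such that:

- $0\prec\Sigma^*\preceq I$, which fixes the noise level;
- each row of $S^*$ has at most $s$ nonzero entries;
- $|L^*|_\infty\le K/\sqrt{np}$, so the factors are weak and spread out;
- every nonzero singular value of $L^*$ is at least $\theta\sqrt{p/n}$.

No lower bound is placed on the nonzero entries of $S^*$, and $L^*$ may be indefinite. The rank is at most $K^2/\theta^2$, because $|\Theta|_F\le K$.

For the lower bound we use two subclasses, both with $S^*\succeq I/2$. In $\mathcal H_0$, $L^*=0$. In $\mathcal H_1$, $L^*=\theta\sqrt{p/n}\,uu^T$ with $u\in\{\pm p^{-1/2}\}^p$.

**Theorem 1.**

(a) *Let $\theta>\Lambda(c)$. For every $\alpha>0$, the estimator of Section 2 can be tuned so that*
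$$\limsup\ \sup_{\mathcal C(\theta,K)}\mathbb P(\hat r\ne\operatorname{rank}L^*)\le\alpha .$$
*Hence the minimax probability of error tends to zero.*

(b) *Let $\theta<\Lambda(c)$. There is a constant $C$ such that every test $\phi$ satisfies*
$$\inf_{\mathcal H_1}\mathbb E\phi\le C\big(\sup_{\mathcal H_0}\mathbb E\phi\big)^{1/2}+o(1).$$
*Hence the minimax probability of error for the rank stays bounded away from zero.*

### 3.2 Results for the Threshold Function

**Theorem 2.** *The function $\Lambda$ is continuous, concave and strictly increasing, with $\Lambda(0)=1$. For all $\omega>0$, and all $y>0$ for which the left square root is real,*
$$cy+\sqrt{1-c^2(\sinh(y^2)-y^2)}\ \le\ \Lambda(c)\ \le\ \frac{c+\sqrt{\sinh(\omega^2)}}{\omega}.\tag{4}$$
*As $c\to\infty$,*
$$\Lambda(c)=(1+o(1))\,c\,\sqrt{\frac{\pi}{8\log c}}.\tag{5}$$

Taking $y=1.1$ and $\omega=1.25$ in (4) gives $1.92<\Lambda(1)<2.01$. Since $\Lambda(c)>1$ for every $c>0$, the white noise threshold survives only when $s=o(\sqrt p)$.

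The upper bound in (4) comes from a single sine, as in Fourier methods for null estimation. Its minimum over $\omega$ is asymptotic to $c/\sqrt{2\log c}$, which exceeds (5) by the factor $2/\sqrt\pi$. The optimal constant is approached by parabolic cylinder functions, whose frequency increases away from the origin.

### 3.3 Results for Spiked Covariance

In the rank one case, write $u$ for the unit eigenvector of $L^*$.

**Corollary 3.** *If $\theta>\Lambda(c)$, then for every $\alpha>0$ there are $\kappa_0>0$ and a unit vector estimator $\hat u$ such that $|\hat u^Tu|\ge\kappa_0$ with probability at least $1-\alpha-o(1)$, uniformly over the rank one members of $\mathcal C(\theta,K)$.*

*If $\theta<\Lambda(c)$, then for every $\kappa_0>0$ and every unit vector estimator,*
$$\inf_{\mathcal H_1}\mathbb P(|\hat u^Tu|\ge\kappa_0)\to0 .$$

## 4 Algorithm and Complexity

Only the computation of $P$ needs comment. Consider a path with edges $e_1,\dots,e_\ell$, and let $k=k_1+\dots+k_\ell$. The U-statistic for $\prod_tx_{e_t}^{k_t}$ is $(n_1-k)!\prod_tk_t!/n_1!$ times the coefficient of $\prod_tz_t^{k_t}$ in
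$$\prod_{l\le n_1}\Big(1+\sum_tz_t\,\xi_{l,e_t}\Big).$$
Multiplying the factors one at a time, and discarding degrees above $D_n$ in each variable, takes $O(nD_n^\ell)$ operations.

With $\ell=\deg q$, the procedure therefore uses $O(p^{\ell+1}n^{1+\ell/2})$ arithmetic operations and two eigendecompositions. The degree $\ell$ depends only on $c,\theta,K$ and $\alpha$. It can be large, so this is a complexity statement and not a practical recommendation.

## 5 Discussion

The product of sparsity and coherence, which enters the analysis of LOREC as a sufficient condition, indexes a curve of exact thresholds. Factors with equal loadings are least favorable along the whole curve.

Several questions remain open. The threshold is a worst case over $S^*$, and a particular $S^*$ may allow weaker factors. We do not treat $\theta=\Lambda(c)$, the proportional regime $p\asymp n$, or weak factors in the presence of strong ones. We also do not know a closed form for $\Lambda(c)$ at finite $c>0$.

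# Supplementary Materials

We use three classical theorems.

- *Phragmén–Lindelöf.* A subharmonic function on a domain contained in a sector of opening $\pi/4$, which is at most $C(1+|z|^2)$, obeys any upper bound that holds on the boundary.
- *Bernstein.* An entire function with $|g(z)|\le e^{|\operatorname{Im}z|}$ has $|g'(0)|\le1$.
- *Mergelyan.* On a compact plane set with connected complement, every continuous function that is holomorphic in the interior is a uniform limit of polynomials.

## A The Extremal Problem

Recall that $\|f\|_{\mathcal F}^2=\pi^{-1}\int_{\mathbb C}|f|^2e^{-|z|^2}$ and $|f(z)|\le\|f\|_{\mathcal F}e^{|z|^2/2}$. For $f\in\mathcal F_o$ and real $y,t$,
$$\langle f,z\rangle=f'(0),\qquad\langle f,\sinh(y\,\cdot)\rangle=f(y),\qquad\langle f,\sin(t\,\cdot)\rangle=f(\mathrm it)/\mathrm i .$$

**Lemma 4.**

(a) *If $0<\theta<\Lambda(c)$, there is a finitely supported positive measure $Q$ on $\mathbb R$, of mass at most $c$, such that $h(z)=\theta z+\int\sinh(yz)\,Q(dy)$ has $\|h\|_{\mathcal F}<1$.*

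(b) *If $\theta>\Lambda(c)$, there is a sine polynomial $f$ with $f'(0)=1$ and $\|f\|_{\mathcal F}+c\|f\|_\infty<\theta$.*

*Proof.* When $c=0$, we have $\Lambda(0)=1$, and we take $Q=0$ in (a) and $\sin(\omega z)/\omega$ with small $\omega$ in (b). Assume $c>0$.

(a) The functions $h$ of the stated form make up a convex set. If all have norm at least 1, there is a unit vector $f\in\mathcal F_o$ with $\langle f,h\rangle\ge1$ for all of them. Since $f$ is odd, minimizing over $Q$ gives
$$\theta f'(0)-c\|f\|_\infty\ge\|f\|_{\mathcal F}.$$
Dividing by $f'(0)>0$ gives $\theta\ge\Lambda(c)$, a contradiction.

(b) Suppose that $\theta|g'(0)|\le\|g\|_{\mathcal F}+c\|g\|_\infty$ for all sine polynomials $g$. The Hahn–Banach theorem splits the functional $\theta g'(0)$ into two parts, one dominated by each term. So there is $h\in\mathcal F_o$ with $\|h\|_{\mathcal F}\le1$ such that $H(z)=\theta z-h(z)$ satisfies
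$$|\langle H,g\rangle|\le c\|g\|_\infty\tag{6}$$
for sine polynomials. We will extend (6) to every bounded $f\in\mathcal F_o$. This gives $\theta f'(0)\le\|f\|_{\mathcal F}+c\|f\|_\infty$, contradicting $\theta>\Lambda(c)$.

First, any $g\in\mathcal F$ that is bounded on $\mathbb R$ satisfies
$$|g(x+\mathrm iy)|\le Ce^{|xy|+y^2}.\tag{7}$$
For $|y|\ge|x|$ this follows from $|g(z)|\le Ce^{|z|^2/2}$. For $0\le y\le x$, apply Phragmén–Lindelöf to $\log|g(z)e^{\mathrm iz^2/2}|$. The other sectors are symmetric. By (6), $\tilde H(t)=H(\mathrm it)/\mathrm i$ is bounded on $\mathbb R$, so (7) applies to it.

Next, replace $f$ by $f(\varrho z)e^{-\epsilon z^2}$ with $\varrho<1$. This does not increase $\|f\|_\infty$, and it converges to $f$ in $\mathcal F$ as $\epsilon\to0$ and then $\varrho\to1$. By (7) we may therefore assume $|f(x+\mathrm iy)|\le Ce^{-\epsilon x^2/2+Cy^2}$. Shifting the contour in the Fourier transform gives, for some $\epsilon'>0$,
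$$f(z)=\int_0^\infty w(t)\sin(tz)\,dt,\qquad|w(t)|\le Ce^{-\epsilon't^2}.$$

Consider
$$I(\zeta)=\int_0^\infty w(t)\tilde H(\zeta t)\,dt,\qquad J(\zeta)=\sum_k\zeta^k\frac{H^{(k)}(0)f^{(k)}(0)}{k!}.$$
By (7), $I$ is analytic in a neighborhood of $[0,1]$. The series $J$ converges absolutely for $|\zeta|\le1$. For small real $\zeta$, the integral $f(\zeta\,\cdot)=\int w(t)\sin(\zeta t\,\cdot)\,dt$ converges in $\mathcal F$, so $I(\zeta)=J(\zeta)$. Analytic continuation yields $\langle H,f\rangle=J(1)=I(1)$.

Finally, Poisson summation gives
$$\frac{2\pi}T\sum_{j\ge1}w\Big(\frac{2\pi j}T\Big)\sin\frac{2\pi jx}T=\sum_{j\in\mathbb Z}f(x+jT).$$
The series on the left converges uniformly, and the supremum of the modulus of the right side tends to $\|f\|_\infty$ as $T\to\infty$. Apply (6) to the partial sums. This bounds the Riemann sums of $I(1)$ by $c\|f\|_\infty+o(1)$, so $|\langle H,f\rangle|\le c\|f\|_\infty$. ∎

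**Proof of Theorem 2.** The upper bound in (4) uses $f=\sin(\omega z)/\omega$. If $\theta$ is the left side of (4), then $h=\theta z-c\sinh(yz)$ has norm 1. Hence $\theta-cf(y)=\langle h,f\rangle\le\|f\|_{\mathcal F}$ for every admissible $f$, which is the lower bound.

As an infimum of nondecreasing affine functions, $\Lambda$ is concave and nondecreasing. We have $\Lambda\ge1$, and (4) gives $\Lambda(0+)=\Lambda(0)=1$. Strict monotonicity follows from concavity once (5) shows that $\Lambda$ is unbounded.

*Upper bound in (5).* Let $f$ solve
$$f''+(z^2+\omega^2)f=0,\qquad f(0)=0,\quad f'(0)=1 .$$
The function $f^2+f'^2/(x^2+\omega^2)$ is nonincreasing for $x>0$, so $\|f\|_\infty\le1/\omega$. Write $f^{(2j+1)}(0)=(-2)^jj!\,b_j$. The equation gives $2(j+1)b_{j+1}=\omega^2b_j-(2j+1)b_{j-1}$, and hence
$$\sum_jb_jt^j=(1+t^2)^{-3/4}\exp\big(\tfrac12\omega^2\arctan t\big).$$
We have $|\operatorname{Re}\arctan t|\le\pi/4$ in the unit disc, and $4^jj!^2\le(2j+1)!$. Parseval's identity on $|t|=\varrho^2$ gives
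$$\|f(\varrho\,\cdot)\|_{\mathcal F}\le(1-\varrho^4)^{-3/4}e^{\pi\omega^2/8}.$$
Use $f(\varrho z)/\varrho$ in (2), with $\omega^2=(1-\epsilon)(8/\pi)\log c$. Let $c\to\infty$, and then $\varrho\to1$ and $\epsilon\to0$.

*Lower bound in (5).* Let $g\in\mathcal F_o$ satisfy $\|g\|_\infty\le1$ and $\|g\|_{\mathcal F}\le e^{\pi\omega^2/8}$. We claim that $g'(0)\le(1+o(1))\omega$ as $\omega\to\infty$, uniformly in $g$.

On $\mathcal D=\{x+\mathrm iy:0<y<\sqrt{x^2+\omega^2/2}\}$ define the harmonic function
$$U(z)=\operatorname{Im}\int_0^z\sqrt{\zeta^2+\omega^2}\,d\zeta .$$
It vanishes on $\mathbb R$. On the upper boundary, $\sqrt{z^2+\omega^2}=\mathrm i\bar z$, so $U-|z|^2/2$ is constant there. Evaluating at $\mathrm i\omega/\sqrt2$ shows that the constant is $\pi\omega^2/8$. Hence $\log|g|\le U$ on $\partial\mathcal D$.

Each half of $\mathcal D$ lies in a sector of opening $\pi/4$, so $\log|g|-U$ is bounded above by Phragmén–Lindelöf. The maximum principle then gives $\log|g|\le U$ in $\mathcal D$. Consequently
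$$|g(z/\omega)|\le\exp\Big(|\operatorname{Im}z|\sqrt{1+|z|^2/\omega^4}\Big)\qquad\text{for }|z|<\omega^2/\sqrt2 .$$
These functions form a normal family as $\omega\to\infty$, and every limit is bounded by $e^{|\operatorname{Im}z|}$. Bernstein's inequality proves the claim.

For admissible $f$, apply the claim to $g=f/\|f\|_\infty$ with $\pi\omega^2/8=A:=\log(c+\|g\|_{\mathcal F})$. Then
$$\|f\|_{\mathcal F}+c\|f\|_\infty=\frac{e^A}{g'(0)}\ge(1-o(1))\,e^A\sqrt{\frac\pi{8A}} .$$
Since $A\ge\log c$ and $e^A/\sqrt A$ is eventually increasing, (5) follows. ∎

## B Proof of Theorem 1(a)

### B.1 Two lemmas

The first lemma applies the decomposition of Hoeffding (1948). It removes the dependence between sample covariances.

**Lemma 5.** *Let $G$ be a polynomial in $x$ of degree $D<n_1$, with U-statistic $\hat G$. If $\rho\ge n/(n_1-D)$, then*
$$\operatorname{Var}\hat G\le\sum_{\beta\ne0}\rho^{|\beta|}\frac{(\partial^\beta G(x))^2}{\beta!},$$
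*where $\beta$ ranges over multi-indices.*

*Proof.* For a symmetric matrix $A$ with zero diagonal,
$$\operatorname{Var}\sum_{i<j}A_{ij}X_{1i}X_{1j}=\tfrac12\operatorname{tr}(A\Sigma^*A\Sigma^*)\le\sum_{i<j}A_{ij}^2 .$$
Thus $\operatorname{Cov}(\xi_l)\preceq nI$. After substituting $\xi_l=x+(\xi_l-x)$, the part of $\hat G$ of order $k$ is the average of
$$\nabla^kG(x)[\xi_{l_1}-x,\dots,\xi_{l_k}-x]/k!$$
over all $k$-subsets of the sample. Terms with different subsets are uncorrelated. So this part has variance at most
$$\binom{n_1}k^{-1}\frac{n^k|\nabla^kG|_F^2}{k!^2}\le\rho^k\frac{|\nabla^kG|_F^2}{k!}=\rho^k\sum_{|\beta|=k}\frac{(\partial^\beta G)^2}{\beta!}.\qquad∎$$

**Lemma 6.** *Let $m/n\to\eta>0$ and fix $\omega$. Let $\Pi$ be an orthogonal projector of rank at most $d$, independent of $Y_1,\dots,Y_m$, where $d\le p$ and $d\to\infty$. With probability $1-o(1)$,*
$$\|\Pi(Z-\Theta)\Pi\|\le c/\omega+C_{\omega,\eta}\sqrt{d/p}+o(1).$$

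*Proof.* Put $t=\omega\sqrt n/m$ and $B=mt^2/2$, which is bounded. We have
$$\mathbb EZ_{ij}=\frac{\operatorname{Im}(1+\mathrm it\Sigma^*_{ij})^m}{\omega\sqrt p}.$$
Where $S^*_{ij}=0$, this equals $\Theta_{ij}+O(p^{-2})$. Elsewhere its modulus is at most $(1+e^B\Sigma_{ij}^{*2})/(\omega\sqrt p)$. Since $\sum_j\Sigma^{*2}_{ij}\le1$ and $|\Theta|_\infty\le K/p$, every absolute row sum of $\mathbb EZ-\Theta$ is at most $c/\omega+o(1)$. The same bound follows for its spectral norm.

For a unit vector $w$, the Doob martingale of $w^TZw$ has increments
$$\frac{\sqrt n}{m\sqrt p}\sum_{i,j}w_iw_j\operatorname{Re}(H_{l,ij})\,(Y_{li}Y_{lj}-\Sigma^*_{ij}),$$
where
$$H_{l,ij}=(1+\mathrm it\Sigma^*_{ij})^{m-l}\prod_{l'<l}(1+\mathrm itY_{l'i}Y_{l'j}).$$
Stop the martingale once $\sum_{l'<l}Y_{l'i}^4>4m$ for some $i$. By Chebyshev's inequality this happens with probability $O(p/m)=o(1)$.

Before stopping, $|H_{l,ij}|\le b:=e^{5B}$. The sum over $i,j$ is then conditionally a centered Gaussian quadratic form, with matrix of Frobenius norm at most $b$. Its moment generating function is at most $e^{2\lambda^2b^2}$ for $|\lambda|\le1/(4b)$.

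Take $\lambda=\sqrt{d/m}/(4b)$. The total of the $m$ stopped sums exceeds $32b\sqrt{md}$ in modulus with probability at most $2e^{-7d}$. A $1/4$-net of the unit sphere in the range of $\Pi$ has at most $9^d$ points. Hence
$$\|\Pi(Z-\mathbb EZ)\Pi\|\le64b\sqrt{n/m}\sqrt{d/p}$$
with probability $1-o(1)$. ∎

### B.2 Choice of $f$ and $q$

Choose $f$ by Lemma 4(b). By continuity, there are $\rho\in(1,2)$ and $\sigma'$ with
$$\sigma:=\|f(\sqrt\rho\,\cdot)\|_{\mathcal F}<\sigma'<\theta-c\|f\|_\infty .$$
Choose $\eta>0$ with $\rho(1-\eta)>1$, and set
$$R=K+c\|f\|_\infty+\sigma'+1,\qquad a=\frac{(\theta-c\|f\|_\infty)^2-\sigma'^2}{4R^2}.$$

On the set $\{|z|\le\sigma'\}\cup[-R,R]$, let $\chi$ be zero on the disc and $(z^2-\sigma'^2)/R^2$ elsewhere. Let $0<\delta\le a$, to be fixed last. Mergelyan's theorem gives a polynomial $q$ with $|q-\chi|\le\delta$ on this set. By symmetrizing and subtracting a constant, we may take $q$ real with $q(0)=0$. In particular $|q|\le2$ on the set.

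Put $q_{[k]}(z)=\sum_{j\ge0}q_{k+j}z^j$. Then
$$\sum_\ell q_\ell^2\sigma^{2\ell}\le\delta^2,\qquad\sum_{k\ge1}\sigma^{2k}q_{[k]}(z)^2\le C_0:=\frac{16\sigma^2}{(\sigma'-\sigma)^2}\quad\text{for }z\in[-R,R].\tag{8}$$
The first bound is Parseval's identity on the circle of radius $\sigma$. For the second, use
$$\sum_{k\ge1}q_{[k]}(z)w^k=w\,\frac{q(z)-q(w)}{z-w}$$
on $|w|=\sigma$. Its modulus is at most $4\sigma/(\sigma'-\sigma)$ for those $z$ in the set with $|z|\ge\sigma'$. The maximum principle in $z$ extends this to the disc, and Parseval's identity applies again. Note that $a$ and $C_0$ do not depend on $\delta$.

### B.3 The mean of $P$

For $|x|\le\sqrt n$, the Taylor remainder $(f-f_n)^{(k)}(x)$ is at most $C\bar\omega^k2^{-D_n/2}$ in modulus when $k\le D_n/2$. It is at most $C\bar\omega^ke^{\bar\omega\sqrt n}$ for all $k$. Therefore
$$\sup_{|x|\le\sqrt n}\ \sum_{k\ge0}\frac{2^k\,((f-f_n)^{(k)}(x))^2}{k!}=O(2^{-\sqrt n}).\tag{9}$$

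Where $S^*_e=0$, we thus have $F_e=\Theta_e+O(p^{-2})$. Elsewhere $|F_e|\le(\|f\|_\infty+o(1))/\sqrt p$. Write $\bar F$ for the matrix of absolute values. Then
$$\|F-\Theta\|\le c\|f\|_\infty+o(1),\qquad|F|_\infty=O(p^{-1/2}),\qquad|F|_F^2=O(\sqrt p),\tag{10}$$
and the row sums of $\bar F$ are at most $R$.

Consider walks of bounded length from a given vertex that revisit a vertex or enter a given bounded set. One step of such a walk has only $O(1)$ possible destinations. Their total weight under $\bar F$ is therefore $O(|F|_\infty)$. This gives
$$\|\mathbb EP-q(F)\|=O(p^{-1/2}).\tag{11}$$

Let $v$ be a unit vector in the column space of $\Theta$. By (10), $\|Fv\|\ge\theta-c\|f\|_\infty-o(1)$. Since $\chi(z)\ge(z^2-\sigma'^2)/R^2$ on $[-R,R]$, we get $v^T\chi(F)v\ge4a-o(1)$. Also $|\chi(F)|_F^2\le|F|_F^2/\sigma'^2=o(p)$. Thus
$$v^T(\mathbb EP)v\ge3a-o(1),\qquad\|\mathbb EP\|\le2+o(1),\qquad|\mathbb EP|_F^2\le(\delta^2+o(1))p.\tag{12}$$
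Writing $v=\Theta w$ with $\|w\|\le1/\theta$ also shows that $|v|_\infty=O(p^{-1/2})$.

### B.4 The fluctuations of $P$

Put
$$\sigma_e^2=\sum_{k\ge1}\rho^k\frac{f_n^{(k)}(x_e)^2}{k!}.$$
By (9), $\sigma_e^2\le C$ for every edge, and $\sigma_e^2=\sigma^2+o(1)$ where $S_e^*=0$. So the row sums of $(\sigma_e^2/p)$ are at most $\sigma^2+o(1)$.

Let $\Xi$ be symmetric with zero diagonal and independent entries $\Xi_e\sim N(0,\sigma_e^2/p)$. The matrix $q^\circ(F)$ is affine in each $F_e$ separately, and has degree $O(\sqrt n)$ in $x$. Group the multi-indices in Lemma 5 by their supports. This shows that *every linear functional of $P$ has variance at most that of the same functional of $q^\circ(F+\Xi)$.*

Expand each path product in $q^\circ(F+\Xi)$ by choosing $F$ or $\Xi$ on each edge. A pattern with $k\ge1$ factors $\Xi$ is described by the lengths $j_0,\dots,j_k\ge0$ of the runs of $F$ before, between and after them. There are $O(1)$ patterns. Let $M$ be the matrix collecting one of them.

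Products of $\Xi$ over different edge sets are orthogonal, and each set can be ordered and oriented in at most $2^kk!$ ways. Summing first over the vertices inside the runs of $F$, we obtain for all vectors $w,w'$
$$\mathbb E(w^TMw')^2\le Cp^{-k}\,\|\bar F^{j_0}\bar w\|^2\,\|\bar F^{j_k}\bar w'\|^2\prod_{t=1}^{k-1}|\bar F^{j_t}|_F^2,\tag{13}$$
where bars denote absolute values. Here $|\bar F^j|_F^2$ equals $p$ for $j=0$, and is $O(\sqrt p)$ for $j\ge1$. There are three consequences.

(i) For unit vectors, $\operatorname{Var}(w^TPw')=O(1/p)$.

(ii) Sum (13) over coordinate vectors $w$ and $w'$. Every pattern containing an $F$ has $\mathbb E|M|_F^2=O(\sqrt p)$. The remaining patterns consist of orthogonal path products of $\Xi$. By (8),
$$\mathbb E|P-\mathbb EP|_F^2\le p\sum_\ell q_\ell^2\sigma^{2\ell}+o(p)\le(\delta^2+o(1))p .$$

(iii) Take $w'=v$ from Section B.3 and sum (13) over coordinate vectors $w$. Then $\mathbb E\|Mv\|^2=o(1)$ unless $j_0=\dots=j_{k-1}=0$. The remaining patterns contribute to coordinate $i$ the sum
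$$\sum_{k\ge1}\ \sum_{\substack{\gamma:\ \text{path from }i\\ \text{with }k\text{ edges}}}y_\gamma\prod_{e\in\gamma}\Xi_e ,$$
where $y_\gamma$ collects the continuations of $\gamma$ by factors $F$. If $\gamma$ ends at $j$, the walk bound preceding (11) gives $y_\gamma=(q_{[k]}(F)v)_j+O(1/p)$. Distinct paths from $i$ give orthogonal products. Summing backward from $j$ and using (8),
$$\mathbb E\|(P-\mathbb EP)v\|^2\le\sum_{k\ge1}\sigma^{2k}\|q_{[k]}(F)v\|^2+o(1)\le C_0+o(1).$$

### B.5 Conclusion

Let $U$ be an orthonormal basis of the column space of $\Theta$. It has at most $K^2/\theta^2$ columns. Combine (12), (i)–(iii) and Markov's inequality. With probability at least $1-\alpha-o(1)$, all of the following hold:
$$|P|_F^2\le\frac{6\delta^2p}\alpha,\qquad\|PU\|\le C_1:=\frac K\theta\sqrt{\frac{2(C_0+5)}\alpha},\qquad U^TPU\succeq2aI .$$
The last two statements are vacuous if $L^*=0$.

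The first statement gives $\operatorname{rank}\Pi\le6\delta^2p/(\alpha a^2)$. For a unit vector $v$ in the column space,
$$2a\le v^TPv\le a+\|\Pi v\|\,\|Pv\|,$$
so $\|\Pi v\|\ge\kappa:=a/C_1$. Hence $\Pi\Theta\Pi$ has the same rank as $L^*$, and its nonzero singular values are at least $\theta\kappa^2$.

The constant $\kappa$ does not depend on $\delta$. Set $\tau=\theta\kappa^2/2$ and choose $\omega$ with $c/\omega\le\tau/8$. Then choose $\delta$ so small that the second term in Lemma 6 is at most $\tau/8$. With probability at least $1-\alpha-o(1)$ we now also have
$$\|\Pi(Z-\Theta)\Pi\|\le\tau/2.\tag{14}$$
Weyl's inequality gives $\hat r=\operatorname{rank}L^*$. ∎

## C Proof of Theorem 1(b)

### C.1 A comparison of likelihood ratios

For $x\in\mathbb R^N$, let $\Delta(x)$ be the symmetric matrix with zero diagonal and entries $x_e/\sqrt n$. Let $\mathbb P_x=N(0,I+\Delta(x))^{\otimes n}$. Write $\mathcal F^{\otimes N}$ for the Fock space in variables $(z_e)$, in which $\langle e^{y\cdot z},e^{y'\cdot z}\rangle=e^{y\cdot y'}$.

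**Lemma 7.** *Let $\|\Delta(x)\|\le\eta\le1/4$. Let $\mu$ be a finitely supported signed measure on $\{y:|\Delta(y)|_F\le1/4\}$. Let $V$ be a $\chi_n^2$ variable divided by $n(1-\eta)^2$. Then*
$$\Big\|\int\frac{d\mathbb P_{x+y}}{d\mathbb P_x}\,\mu(dy)\Big\|^2_{L^2(\mathbb P_x)}\le\mathbb E_V\Big\|\int e^{\sqrt V\,y\cdot z}\mu(dy)\Big\|^2_{\mathcal F^{\otimes N}}.$$

*Proof.* After whitening, the likelihood ratio of one observation is that of $N(0,I+A)$ to $N(0,I)$, where
$$A=(I+\Delta(x))^{-1/2}\Delta(y)(I+\Delta(x))^{-1/2}.$$
The linear map $\Delta(y)\mapsto A$ has norm at most $(1-\eta)^{-1}$ for the Frobenius norm.

The Hermite isometry sends $g$ to $t\mapsto\mathbb E[g(W)e^{t\cdot W-\|t\|^2/2}]$, with $W\sim N(0,I)$. It maps the likelihood ratio to
$$e^{t^TAt/2}=\sum_j\frac{\langle A^{\otimes j},t^{\otimes2j}\rangle}{2^jj!}.$$
For any tensor $T$ of order $2j$, the polynomial $\langle T,t^{\otimes2j}\rangle$ has squared Fock norm at most $(2j)!\,|T|_F^2$. So the likelihood ratio is the image, under a linear contraction not depending on $y$, of
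$$\bigoplus_{j\ge0}\binom{2j}j^{1/2}2^{-j}(1-\eta)^{-j}\,\Delta(y)^{\otimes j}.$$

Take $n$th tensor powers, and use $\sum_j\binom{2j}j4^{-j}t^j=(1-t)^{-1/2}$. The left side of the lemma is at most
$$\iint\Big(1-\frac{2\,y\cdot y'}{n(1-\eta)^2}\Big)^{-n/2}\mu(dy)\mu(dy')=\mathbb E_V\iint e^{V\,y\cdot y'}\mu(dy)\mu(dy').\qquad∎$$

### C.2 The priors

Choose $\theta'\in(\theta,1.1\theta)$ and $c'<c$ with $\theta'<\Lambda(c')$. If $c=0$, take $c'=0$. Let $Q$ and $h$ be given by Lemma 4(a) for $(\theta',c')$. Fix $\eta>0$ so small that
$$\theta(1+\eta)<\theta',\qquad\|h(\sqrt{v_0}\,\cdot)\|^2_{\mathcal F}<1-\eta,\qquad\text{where }v_0=\frac{1+\eta}{(1-\eta)^2}.$$

Put $\epsilon=Q(\mathbb R)/\sqrt p$ and $b=\theta'/\sqrt p$. Let $Q^-$ be the reflection of $Q$, and write $\delta_y$ for a point mass. Define
$$\nu_+=(1-\epsilon)\delta_b+\frac Q{\sqrt p},\qquad\nu_-=(1-\epsilon)\delta_{-b}+\frac{Q^-}{\sqrt p},\qquad\nu_0=(1-\epsilon)\delta_0+\frac{Q+Q^-}{2\sqrt p}.$$
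All three are supported in a fixed interval $[-R,R]$.

The covariance is $\Sigma^*=(\theta/\theta')(I+\Delta(x))$. Under the null prior, the $x_e$ are iid from $\nu_0$. Under the alternative prior, draw $w$ uniformly from $\{\pm1\}^p$, put $w_e=w_iw_j$, and draw $x_e\sim\nu_{w_e}$ independently.

In the alternative, take $L^*=\theta ww^T/\sqrt{np}$. Under either prior, $S^*_e$ can be nonzero only if $x_e$ comes from the component of mass $\epsilon$. As $c'<c$ or $Q=0$, Chernoff's bound shows that every row of $S^*$ has at most $s$ nonzero entries with probability $1-o(1)$.

Let $\mu_\pm=\nu_\pm-\nu_0$. For $t\in[0,1]$, define the probability measure
$$\pi_{t,w}=\bigotimes_e(\nu_0+t\mu_{w_e}).$$
Call $x$ *good* if $\|\Delta(x)\|\le\eta$. We claim that for some $c_1>0$, uniformly in $t$ and $w$,
$$\pi_{t,w}(x\text{ is not good})\le e^{-c_1n\log p}.\tag{15}$$

Indeed, $|x_e|\le R$ and $\mathbb E|x_e|\le C/\sqrt p$. For $|\lambda|\le(\log p)/(8R)$, Taylor's theorem gives $\mathbb Ee^{\lambda(x_e-\mathbb Ex_e)}\le1+C\lambda^2p^{-1/4}$. For larger $|\lambda|$, use $e^{2R|\lambda|}\le e^{16R^2\lambda^2/\log p}$. So $x_e-\mathbb Ex_e$ is sub-Gaussian with variance proxy $C/\log p$.

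A fixed quadratic form of $\Delta-\mathbb E\Delta$ at a unit vector therefore exceeds $\eta/4$ in modulus with probability at most $2e^{-2c_1n\log p}$. A $1/4$-net of size $9^p$, together with $\|\mathbb E\Delta\|\le C\sqrt{p/n}\to0$, proves (15).

The two priors thus lie in $\mathcal H_0$ and $\mathcal H_1$ with probability $1-o(1)$. Multiplying $\Sigma^*$ by a known scalar does not affect testing, so we work with $\mathbb P_x$.

### C.3 Expansion around a random null

Fix a test $\phi$. Let $\psi(x)=\mathbb E_x\phi$, with $\psi(x)=0$ if $I+\Delta(x)$ is not positive definite. Put
$$g(t)=\mathbb E_w\int\psi\,d\pi_{t,w}.$$
It suffices to prove
$$g(1)\le C\sqrt{g(0)}+o(1).\tag{16}$$

For an edge set $G$, let $D_{G,w}\psi(x)$ be the integral of $\psi$ over the coordinates in $G$ against $\bigotimes_{e\in G}\mu_{w_e}$, with the other coordinates held fixed. The product rule gives
$$\frac{g^{(k)}(t)}{k!}=\mathbb E_w\int\sum_{|G|=k}D_{G,w}\psi(x)\,\pi_{t,w}(dx).\tag{17}$$
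We apply Taylor's theorem at $0$, with remainder of order $k_0=\lceil C_2p\rceil$. The constant $C_2$ is chosen below.

Since $|D_{G,w}\psi|\le2^{|G|}$, all terms with $k\le k_0$ have total modulus at most $e^{Cp\log p}$. By (15) and $n/p\to\infty$, points that are not good contribute $o(1)$.

For good $x$, we can write
$$D_{G,w}\psi(x)=\int\psi(x+y)\,\mu(dy).$$
Here $\mu$ is the product of the translates $\mu_{w_e}(\cdot+x_e)$ for $e\in G$, and of $\delta_0$ for $e\notin G$. On its support, $|\Delta(y)|_F^2\le8R^2k_0/n=o(1)$. Lemma 7 therefore applies to every linear combination of these measures.

The Fock vector attached to $\mu$ is $\bigotimes_{e\in G}(A_e+w_eB_e)$, with the constant 1 in the other coordinates, where
$$A_e(z)=(1-\epsilon)\,e^{-\sqrt Vx_ez}\big(\cosh(\sqrt Vbz)-1\big),$$
$$B_e(z)=e^{-\sqrt Vx_ez}\Big((1-\epsilon)\sinh(\sqrt Vbz)+\frac1{\sqrt p}\int\sinh(\sqrt Vyz)\,Q(dy)\Big).$$
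Both functions vanish at $z=0$. Hence *vectors attached to different sets $G$ are orthogonal.*

The map $y\mapsto e^{\sqrt Vyz}$ and its first two derivatives have $\mathcal F$-norm at most $Ce^{CV}$ on $[-2R,2R]$. Therefore
$$\|A_e\|^2_{\mathcal F}\le Ce^{CV}p^{-2},\qquad\|B_e\|_{\mathcal F}^2\le Ce^{CV}p^{-1}.\tag{18}$$

If $x_e=0$ and $V\le v_0$, then $\sqrt p\,B_e=h(\sqrt V\,\cdot)+o(1)$ in $\mathcal F$. Under $\nu_0$, $x_e\ne0$ has probability $o(1)$. So there is a constant $\lambda<1$ such that, for large $p$,
$$\mathbb E_{\nu_0}\|B_e\|_{\mathcal F}^2\le(1-\eta)\lambda/p\qquad\text{whenever }V\le v_0.\tag{19}$$

*The remainder.* Fix $w$ and a good $x$. By Cauchy–Schwarz, Lemma 7, orthogonality and (18),
$$\Big|\sum_{|G|=k_0}D_{G,w}\psi(x)\Big|^2\le\binom N{k_0}\,\mathbb E_V\Big(\frac{Ce^{CV}}p\Big)^{k_0}\le\Big(\frac{C'}{C_2}\Big)^{k_0}.$$
We used $\binom N{k_0}\le(ep/C_2)^{k_0}$, and $\mathbb Ee^{Ck_0V}\le e^{C''k_0}$, which holds because $k_0/n\to0$. The constant $C'$ does not depend on $C_2$. Taking $C_2=2C'$ makes the remainder $o(1)$.

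*The main terms.* At $t=0$, the base point $x$ is independent of $w$, so we can average over $w$ before applying Lemma 7. Apply Cauchy–Schwarz first over the data, using $\mathbb E_x\phi^2\le\psi(x)$, and then over $x$. This gives
$$\sum_{k<k_0}\frac{g^{(k)}(0)}{k!}\le\sqrt{g(0)\,\mathbb E_V\mathcal M(V)}+o(1),$$
where
$$\mathcal M(V)=\mathbb E_{x\sim\nu_0^{\otimes N}}\sum_{|G|<k_0}\Big\|\mathbb E_w\bigotimes_{e\in G}(A_e+w_eB_e)\Big\|^2 .$$

By (18), $\mathcal M(V)\le e^{Cp(1+V)}$ for all $V$. Also $\mathbb P(V>v_0)\le e^{-c_2n}$ for some $c_2>0$. Cauchy–Schwarz and $p/n\to0$ show that the event $V>v_0$ contributes $o(1)$.

Now let $V\le v_0$. Call an edge set *even* if all its vertex degrees are even. Then
$$\mathbb E_w\bigotimes_{e\in G}(A_e+w_eB_e)=\sum_{H\subseteq G,\ H\text{ even}}\ \bigotimes_{e\in H}B_e\bigotimes_{e\in G\setminus H}A_e .$$
Apply Cauchy–Schwarz with the weights $(1-\eta)^{|H|}\eta^{|G\setminus H|}$, which sum to at most 1. Then sum over $G$, using the independence of the $x_e$ together with (18) and (19):
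$$\mathcal M(V)\le\Big(1+\frac C{\eta p^2}\Big)^N\sum_{H\text{ even}}\Big(\frac\lambda p\Big)^{|H|}.$$
The first factor is bounded. The sum equals
$$\mathbb E_w\prod_e\Big(1+\frac\lambda pw_e\Big)\le\mathbb E_w\exp\Big(\frac\lambda{2p}\Big(\sum_iw_i\Big)^2\Big)\le(1-\lambda)^{-1/2}.$$
Thus $\mathbb E_V\mathcal M(V)\le C$, which proves (16).

Applying the result to the test $\phi=1\{\hat r\ne0\}$ gives the statement about the rank. The proof is unchanged if $\theta$ is replaced by a sequence converging to a positive limit below $\Lambda(c)$. ∎

## D Proof of Corollary 3

Let $\theta>\Lambda(c)$, and let $\hat u$ be a unit eigenvector of $\Pi Z\Pi$ for its eigenvalue of largest modulus. On the event of Section B.5, $\hat u$ lies in the range of $\Pi$. By (14),
$$K(\hat u^Tu)^2\ge|\hat u^T\Theta\hat u|\ge\theta\kappa^2-\tau=\tau .$$
So we may take $\kappa_0=\sqrt{\tau/K}$.

Let $\theta<\Lambda(c)$, and let $\hat u$ be any unit vector computed from $n$ observations. Choose $\eta>0$ with $\theta\sqrt{1+\eta}<\Lambda(c)$. Form $Z$ as in (3) from $m=\lceil\eta n\rceil$ additional observations, with $c/\omega<\theta\kappa_0^2/4$. Reject $\mathcal H_0$ if $\hat u^TZ\hat u>\theta\kappa_0^2/2$.

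Apply Lemma 6 with $\Pi=\hat u\hat u^T$ and $d=\lceil\sqrt p\,\rceil$. The level of this test tends to zero, and its power is at least $\mathbb P(|\hat u^Tu|\ge\kappa_0)-o(1)$. By Theorem 1(b) with $n+m$ observations, the infimum of its power over $\mathcal H_1$ tends to zero. ∎
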